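\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}

\title{On Almost Sure Reachability in Critical\\ Linear Stochastic Systems: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A target is almost surely reachable if a stochastic system enters it with probability one, wherever the system starts. We consider discrete-time linear systems driven by i.i.d.\ centered noise whose support contains a ball around the origin of the state space. Suppose that the system matrix has spectral radius one and that its $d$ eigenvalues of modulus one have Jordan blocks of size one. A theorem of Kordabad, Majumdar, Motwani and Soudjani states that, if the noise has a third moment, all bounded open neighborhoods of the origin are almost surely reachable exactly when $d\le2$. We give a short, self-contained proof that needs only a second moment. Both directions follow from one estimate: the trajectory started at the origin lies in a large fixed ball at time $k$ with probability of order $k^{-d/2}$. The proof uses no drift function and no central limit theorem, and it treats the stable and critical modes together.
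\end{abstract}

\section{Introduction}
\label{sec:intro}
Whether a randomly perturbed system is certain to enter a given set is a basic question in control and in verification. For centered nondegenerate random walks of finite variance the answer depends on the dimension: such walks are recurrent in dimensions one and two and transient in higher dimensions~\cite{CF}. For a broad class of discrete-time systems, almost sure reachability is equivalent to the existence of two certificates, a \emph{drift} and a \emph{variant}~\cite{MSS}.

Kordabad, Majumdar, Motwani and Soudjani~\cite{KMMS} used these certificates to classify the linear systems $x_{k+1}=Ax_k+Bw_k$. Their main theorem~\cite[Theorem~8]{KMMS} concerns the critical case, in which $A$ has spectral radius one and bounded powers and $B$ is invertible. Under their noise assumptions, the neighborhoods of the origin are almost surely reachable exactly when the number $d$ of eigenvalues of modulus one is at most two. Their argument has four parts: logarithmic drift computations in dimension one and in dimension two, a central limit argument in higher dimensions, and a reduction that removes the stable modes.

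The threshold two has a longer history. For linear differential equations driven by white noise it goes back to Dym~\cite{Dym} and Erickson~\cite{Eri}. Certificates for that setting are given in~\cite{KMS}, where the logarithmic drift carries an angular correction in one configuration. In discrete time, Myklebust, Karlsen and Tj{\o}stheim~\cite{MKT} found the same threshold in their study of null recurrent autoregressions. When $A$ is orthogonal, the system is a walk by Euclidean isometries. For such walks, see the local limit theorems in~\cite{BBC,Var} and the planar recurrence results in~\cite{Hab}.

\textbf{Contribution.} We replace the four parts of the argument in~\cite{KMMS} by a two-sided bound on return probabilities. Near zero frequency, each critical direction narrows the characteristic function of the state by a factor $k^{-1/2}$, while the stable directions change its logarithm by a bounded amount. This gives the order $k^{-d/2}$ without identifying any limit law, and the theorem reduces to the convergence or divergence of $\sum_k k^{-d/2}$. Specifically:
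\begin{enumerate}
\item[(i)] We prove \cite[Theorem~8]{KMMS} in full, without its third moment hypothesis.
\item[(ii)] We give short proofs of the other cases of the classification, \cite[Theorem~2 and Proposition~3]{KMMS}. These are not needed for (i).
\end{enumerate}

The individual devices are classical. Test functions with compactly supported Fourier transform underlie the concentration bound of Esseen~\cite{Ess} and the local limit theorem of Stone~\cite{Sto}. Multiplying such a function by $1-\|x\|^2/L^2$ to control its sign is familiar from sphere packing bounds~\cite{CE}. Counting last visits is the textbook route from a divergent series to recurrence of a random walk~\cite{Dur}.

\textbf{Outline.} Section~\ref{sec:prelim} states the problem and two consequences of the Markov property. Section~\ref{sec:limits} explains why we leave the route of~\cite{KMMS}. Section~\ref{sec:linear} proves the classification, and Section~\ref{sec:conclusion} concludes. The whole proof of the main result consists of Lemma~\ref{lem:markov}, Lemma~\ref{lem:return} and the proof of Theorem~\ref{thm:main}.

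\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\rho(A)$ for the spectral radius, and $\Delta$ for the Laplacian. Eigenvalues are counted with multiplicity. The relation $p_k\asymp q_k$ means that $p_k/q_k$ lies between two positive constants for all large $k$.

\section{Preliminaries and Problem Statement}
\label{sec:prelim}
Let $A\in\R^{n\times n}$ and $B\in\R^{n\times m}$, and consider on $\R^n$ the system
\begin{equation}\label{eq:sys}
x_{k+1}=Ax_k+\xi_k,\qquad \xi_k:=Bw_k.
\end{equation}
As in~\cite{KMMS}, we assume throughout that the $w_k$ are i.i.d., with mean zero and finite positive definite covariance, and that their support contains a ball centered at the origin. The solution is
\begin{equation}\label{eq:sol}
x_k=A^kx_0+S_k,\qquad S_k:=\sum_{j=0}^{k-1}A^j\xi_{k-1-j}.
\end{equation}

\textbf{Almost Sure Reachability Problem.} For a bounded open set $G$, let $\pi(x)$ be the probability that the trajectory with $x_0=x$ visits $G$. Decide whether $\pi\equiv1$, in which case $G$ is called \emph{almost surely reachable}.

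This property is characterized in~\cite{MSS} by the existence of the following certificates. None of our proofs relies on that characterization.

\noindent\textbf{V1: Drift.} A function $V\ge0$ that tends to infinity with $\|x\|$ and satisfies $\E V(Ax+\xi_0)\le V(x)$ outside a compact set.

\noindent\textbf{V2: Variant.} A function $U$ with $\{U\le0\}\subset G$ such that, for each $r>0$, $U$ is bounded above on $\{V\le r\}$, and there are $\delta,\epsilon>0$ with $\PP(U(Ax+\xi_0)\le U(x)-\delta)\ge\epsilon$ whenever $V(x)\le r$ and $U(x)>0$.

We use instead two standard facts.

\begin{lemma}\label{lem:markov}
Let $G$ be bounded and open.
\begin{enumerate}
\item[(a)] Suppose that for some initial state, possibly random but independent of the noise, $G$ is visited only finitely often with positive probability. Then $G$ is not almost surely reachable.
\item[(b)] Suppose that, from every initial state, $\liminf_k\|x_k\|<\infty$ almost surely and some finite sequence of values in the support of $\xi_0$ steers the state into $G$. Then $G$ is almost surely reachable.
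\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\pi\equiv1$, the Markov property gives, for every $k$, an almost sure visit at or after time $k$.

(b) Noise values close to a steering sequence also lead into $G$, so $\pi>0$ everywhere. For fixed noise, the initial states whose trajectories visit $G$ form an open set. By Fatou's lemma $\pi$ is lower semicontinuous, so it has a positive minimum on each closed ball. Hence $\limsup_k\pi(x_k)>0$ almost surely. Let $H$ be the event that $G$ is visited. By the Markov property and martingale convergence,
\[
\pi(x_k)\le\PP(H\mid\xi_0,\dots,\xi_{k-1})\longrightarrow\mathbf 1_H\quad\text{a.s.}
\]
Thus $\mathbf 1_H=1$ almost surely.
\end{proof}

\section{The Limitations of Drift and Central Limit Arguments}
\label{sec:limits}
One might try to shorten the argument of~\cite{KMMS} directly. However, three of its steps, in the July 2025 version, would first need additional work. The first is the planar drift computation. It bounds a Rayleigh quotient of a $2\times2$ covariance matrix from below by half the trace, which is valid in all directions only for a multiple of the identity.

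\begin{example}
Let $A$ be the planar rotation by a right angle, let $B=I$, and let $w_k$ be uniform on $[-1,1]\times[-2,2]$. The drift proposed in~\cite{KMMS} is $V(x)=f(\|x\|)$ with $f(r)=\sqrt{\ln r}$. When $Ax=(r,0)^\top$ and $r\to\infty$, Taylor's formula gives
\begin{align*}
\E V(Ax+w_0)-V(x)&=\frac{f''(r)}6+\frac{2f'(r)}{3r}+O(r^{-3})\\
&=\frac{1+o(1)}{4r^2\sqrt{\ln r}}.
\end{align*}
This is positive for large $r$, so $V$ violates \textbf{V1}.
\end{example}

Second, the argument for $d\ge3$ infers a bound on densities from convergence in distribution, although the hypotheses allow purely atomic noise. Third, the critical and stable components are treated separately, whereas reachability requires both to be small at the same time. None of these issues arises if one estimates $\PP(\|S_k\|\le L)$ directly for the whole state.

\section{Almost Sure Reachability for Linear Systems}
\label{sec:linear}
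The problem is invariant under linear changes of coordinates. Recall that a matrix $T$ with $\rho(T)<1$ satisfies $\|T\|<1$ in coordinates that are orthonormal for the quadratic form $\sum_{j\ge0}\|T^jx\|^2$. We begin with the cases that need no assumption on $B$.

\begin{theorem}\label{thm:noncritical}
If $\rho(A)<1$, every bounded open set $G$ containing the origin is almost surely reachable and has quadratic certificates satisfying \textbf{V1} and \textbf{V2}. If $\rho(A)>1$, no bounded open set is almost surely reachable.
\end{theorem}
\begin{proof}
\textbf{Part A: $\rho(A)<1$.} We may assume $\|A\|<\gamma<1$. Then $\E\|x_k\|^2$ is bounded, so $\liminf_k\|x_k\|<\infty$ almost surely by Fatou's lemma. Zero noise steers every state into $G$, and Lemma~\ref{lem:markov}(b) applies.

The function $V(x)=\|x\|^2$ satisfies \textbf{V1}, because $\E V(Ax+\xi_0)\le\gamma^2V(x)+\E\|\xi_0\|^2$. Put $U=V-b^2$, with $b>0$ so small that $\{U\le0\}\subset G$. The event $\|\xi_0\|\le(\gamma-\|A\|)b$ has positive probability. On it, $\|x\|>b$ implies $\|Ax+\xi_0\|\le\gamma\|x\|$, so $U$ drops by at least $(1-\gamma^2)b^2$. This gives \textbf{V2}.

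\textbf{Part B: $\rho(A)>1$.} Take a complex row vector $\ell\ne0$ with $\ell A=\lambda\ell$ and $|\lambda|>1$. By~\eqref{eq:sol},
\[
|\ell x_k|\ge|\lambda|^k(|\ell x_0|-Z),\qquad Z:=\sum_{j\ge0}|\lambda|^{-j-1}|\ell\xi_j|.
\]
Since $\E Z<\infty$, we can choose $x_0$ with $\PP(Z<|\ell x_0|)>0$. On that event $\|x_k\|\to\infty$, and Lemma~\ref{lem:markov}(a) applies.
\end{proof}

For a Jordan block on the unit circle, the noise can spread faster than $A^kx_0$ grows. We therefore average over the initial state.

\begin{proposition}\label{prop:jordan}
If $A$ has a Jordan block of size at least two for an eigenvalue $\lambda$ with $|\lambda|=1$, then no bounded open set $G$ is almost surely reachable.
\end{proposition}
\begin{proof}
Take complex row vectors $\ell_1\ne0$ and $\ell_2$ with $\ell_1A=\lambda\ell_1$ and $\ell_2A=\lambda(\ell_1+\ell_2)$. After scaling both and subtracting a multiple of $\ell_1$ from $\ell_2$, there is $v\in\R^n$ with $\ell_1v=1$ and $\ell_2v=0$. Let $L$ bound $|\ell_1x|$ and $|\ell_2x|$ on $G$. If $\ell_1B=0$, then $|\ell_1x_k|$ is constant, and $G$ is never reached from $(L+1)v$.

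Otherwise, let $x_0=\theta v$, where $\theta$ is uniform on $[0,1]$ and independent of the noise. With $y_k:=\ell_1S_k$,
\[
\ell_1x_k=\theta\lambda^k+y_k,\qquad \ell_2x_k=\theta k\lambda^k+\ell_2S_k.
\]
Conditioning on the noise gives
\[
\PP(x_k\in G)\le 2Lp_k/k,\qquad p_k:=\PP(|y_k|\le L+1).
\]
We bound $p_k$ on average by the usual convexity estimate for occupation times. The function $\Phi(y)=\sqrt{1+|y|^2}$ is strictly convex, Lipschitz and rotation invariant on $\mathbb C$, and $\ell_1\xi_0$ is centered and nonconstant. Hence $\E\Phi(\lambda y+\ell_1\xi_0)-\Phi(y)$ is positive and continuous, and so it is at least some $c>0$ for $|y|\le L+1$. As $y_{k+1}=\lambda y_k+\ell_1\xi_k$, telescoping gives
\[
c\sum_{k<N}p_k\le\E\Phi(y_N)\le\sqrt{1+N\,\E|\ell_1\xi_0|^2}.
\]
The sum of $p_k/k$ over $2^j\le k<2^{j+1}$ is therefore $O(2^{-j/2})$, and $\sum_k\PP(x_k\in G)<\infty$. The Borel--Cantelli lemma and Lemma~\ref{lem:markov}(a) finish the proof.
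\end{proof}

We turn to the critical case. Both directions of the main theorem come from the next estimate.

\begin{lemma}[Return probabilities]\label{lem:return}
Let $A=\operatorname{diag}(R,T)$, where $R$ is an orthogonal $d\times d$ matrix, $d\ge1$, and $\|T\|<1$. Let $\xi_0$ be centered, with finite positive definite covariance $\Sigma$. Then, for every sufficiently large $L$,
\[
\PP(\|S_k\|\le L)\asymp k^{-d/2}.
\]
\end{lemma}
\begin{proof}
Write frequencies as $t=(a,b)\in\R^d\times\R^{n-d}$. If $d=n$, omit $T$, $b$ and the integration over $b$.

\textbf{Step 1: The characteristic function.} Choose $c,C>0$ such that the eigenvalues of $\Sigma/2$ lie in $(c,C)$. Fix $\eta>0$ so small that
\[
g(a):=e^{-C(\|a\|^2+1)}-\eta(\|a\|^2+1)e^{-c\|a\|^2}
\]
has positive integral over $\R^d$. Since $\xi_0$ is centered and square integrable, as $t\to0$ we have
\[
\varphi(t):=\E e^{\ii t^\top\xi_0}=\exp\bigl(-\tfrac12t^\top\Sigma t+o(\|t\|^2)\bigr).
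\]
Moreover, $A^\top$ does not increase norms. So for every sufficiently small $\delta>0$, all $\|t\|\le\delta$ and all $k\ge1$,
\[
\varphi_k(t):=\E e^{\ii t^\top S_k}=\prod_{j<k}\varphi\bigl((A^\top)^jt\bigr)=e^{-\alpha+\ii\beta},
\]
where $cN\le\alpha\le CN$, $|\beta|\le\eta N$, and
\[
N:=\sum_{j<k}\|(A^\top)^jt\|^2=k\|a\|^2+\sum_{j<k}\|(T^\top)^jb\|^2.
\]
We also require $\delta^2\le1-\|T\|^2$, so that the last sum is at most $1$. Using $\cos\beta\ge1-|\beta|$, we obtain, for $\|t\|\le\delta$,
\begin{equation}\label{eq:cf}
|\varphi_k(t)|\le e^{-ck\|a\|^2},\qquad \operatorname{Re}\varphi_k(t)\ge g(\sqrt k\,a).
\end{equation}

\textbf{Step 2: The upper bound.} Let $\psi$ be a smooth even probability density on $\R^n$ supported in $\|t\|\le\delta/2$. Then $h:=\psi*\psi$ is a smooth even probability density supported in $\|t\|\le\delta$, and $h(0)>0$. Its Fourier transform
\[
F(x):=\int h(t)e^{\ii t^\top x}\dd t=\Bigl(\int\psi(t)\cos(t^\top x)\dd t\Bigr)^2
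\]
takes values in $[0,1]$, and $\|x\|^2F(x)$ is the transform of $-\Delta h$. By Fubini's theorem and the first bound in~\eqref{eq:cf},
\begin{align}
\E F(S_k)&=\int h\,\varphi_k\dd t\le Kk^{-d/2},\label{eq:up0}\\
\E\bigl[\|S_k\|^2F(S_k)\bigr]&=-\int(\Delta h)\,\varphi_k\dd t\le Kk^{-d/2},\label{eq:up2}
\end{align}
with $K$ independent of $k$. Given $L$, take $\delta\le1/L$. Then $F(x)\ge\cos1$ for $\|x\|\le L$, and~\eqref{eq:up0} gives the upper bound.

\textbf{Step 3: The lower bound.} Now fix one admissible $\delta$, with its $h$ and $K$. By the second bound in~\eqref{eq:cf}, a rescaling of $a$, and dominated convergence,
\begin{align*}
k^{d/2}\,\E F(S_k)&\ge\iint h(a/\sqrt k,b)\,g(a)\dd a\dd b\\
&\longrightarrow\int h(0,b)\dd b\int g(a)\dd a=:\kappa>0.
\end{align*}
Since $\mathbf 1_{\{\|x\|\le L\}}\ge(1-\|x\|^2/L^2)F(x)$, inequality~\eqref{eq:up2} yields
\[
\liminf_{k\to\infty}k^{d/2}\,\PP(\|S_k\|\le L)\ge\kappa-K/L^2,
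\]
which is positive for large $L$.
\end{proof}

The following is \cite[Assumption~7]{KMMS} with the condition $\E\|w_k\|^3<\infty$ removed.

\begin{assumption}\label{ass:critical}
We have $\rho(A)=1$, every eigenvalue of $A$ of modulus one has only Jordan blocks of size one, and $B$ is square and invertible.
\end{assumption}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:critical} hold for system~\eqref{eq:sys}, and let $d$ be the number of eigenvalues of $A$ of modulus one. If $d\le2$, every bounded open set containing the origin is almost surely reachable. If $d\ge3$, no bounded open set is almost surely reachable.
\end{theorem}
\begin{proof}
In the real Jordan form of $A$, the eigenvalues of modulus one give blocks $\pm1$ and planar rotations. We may therefore choose coordinates in which $A$ is as in Lemma~\ref{lem:return}. Then $\|A\|\le1$, so
\begin{equation}\label{eq:close}
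\|x_k-S_k\|\le\|x_0\|\quad\text{for all }k.
\end{equation}
As $B$ is invertible, $\xi_0$ has positive definite covariance, and its support contains a closed ball of some radius $r>0$ around the origin.

\textbf{Part A: $d\ge3$.} Lemma~\ref{lem:return} gives $\sum_k\PP(\|S_k\|\le L)<\infty$ for all large $L$. By the Borel--Cantelli lemma, $\|S_k\|\to\infty$ almost surely, and Lemma~\ref{lem:markov}(a) applies.

\textbf{Part B: $d\le2$.} Lemma~\ref{lem:return} gives an $L$ with $\sum_k\PP(\|S_k\|\le L)=\infty$. Suppose that $\|S_k\|\to\infty$ with positive probability. Then, for some integer $M\ge1$,
\[
p:=\PP(\|S_j\|>2L\text{ for all }j\ge M)>0.
\]
Consider the events
\[
E_k:=\{\|S_k\|\le L,\ \|S_{k+j}\|>L\text{ for all }j\ge M\}.
\]
The process $(S_{k+j}-A^jS_k)_{j\ge0}$ is a copy of $(S_j)_{j\ge0}$ independent of $S_k$, and $\|A^jS_k\|\le\|S_k\|$. Hence $\PP(E_k)\ge p\,\PP(\|S_k\|\le L)$. The events $E_k$ and $E_l$ are disjoint when $|k-l|\ge M$, so at most $M$ of them occur together. Thus
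\[
p\sum_k\PP(\|S_k\|\le L)\le\sum_k\PP(E_k)\le M,
\]
a contradiction. By~\eqref{eq:close}, it follows that $\liminf_k\|x_k\|<\infty$ almost surely from every initial state.

Finally, at a state $x$, choose the noise value opposite to $Ax$ of length $\min\{r,\|Ax\|\}$. The next state is zero or has norm at most $\|x\|-r$. Finitely many such steps reach the origin, and Lemma~\ref{lem:markov}(b) applies.
\end{proof}

The proof allows arbitrary dependence between the critical and stable components of the noise, and it does not need a density. The ball in the support of the noise is used only in the final steering step.

\section{Conclusion}
\label{sec:conclusion}
Under Assumption~\ref{ass:critical} and the standing noise hypotheses, almost sure reachability of neighborhoods of the origin is decided by the series $\sum_kk^{-d/2}$, just as for a random walk in $\R^d$. A second-order expansion of the characteristic function is enough to show this, whatever the rotation angles and the stable modes. For $d\le2$, certificates then exist by the necessity theorem of~\cite{MSS}. A closed form for them is not part of the statement of \cite[Theorem~8]{KMMS}, and our proof does not supply one. Finding such a form under a second moment assumption is a natural next question.

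\end{document}
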